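\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ut}{\mathrm{Ut}}
\newcommand{\Eg}{\mathrm{Eg}}
\newcommand{\Na}{\mathrm{Na}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eu}{\mathtt{eu}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bs}{\boldsymbol{s}}

\title{The Price of Fairness of Constrained Serial Dictatorships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{constrained serial dictatorship} (CSD), agents come in a fixed order and each takes a prescribed number of goods. Bouveret, Gilbert, Lang and M\'erou\'e make such rules fair by giving larger quotas to later agents. We determine how far this compensation can go in their model, where rankings are i.i.d., utilities are additive and come from a common scoring vector, and welfare is measured ex ante. We compare the fairest CSD with the average utility of the most efficient CSD, crediting each agent with the score of one good to discount indivisibility. Over all Plackett--Luce models with $n$ agents, the worst-case ratio is exactly $2-1/n$ for egalitarian welfare and tends to $e^{1/e}$ for Nash welfare. No constant bound extends to arbitrary distributions over rankings: there, the worst-case ratio is $\Theta(\sqrt{n/\log n})$ for egalitarian welfare and $\Theta(\sqrt n/\log n)$ for Nash welfare. The lower bounds use scores in $\{0,1\}$, and the upper bounds hold for every scoring vector and any number of goods. We also refute the conjecture that some Nash-optimal CSD has non-decreasing quotas under prefix independence.
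\end{abstract}

\section{Introduction}

Whoever picks first from a set of goods has an advantage. One remedy is to draw the order by lot. Another is to keep the order fixed and let later agents take more goods. Bouveret, Gilbert, Lang and M\'erou\'e \cite{BGLM} develop the second remedy, which keeps the mechanism both deterministic and strategyproof. They evaluate a vector of quotas, or \emph{constrained serial dictatorship} (CSD), by the expected utilities it yields on random rankings, and they give algorithms for finding the best one. These algorithms do not tell us how good the best one is. \emph{How much is lost when quotas have to do the work of a lottery?}

Take three agents and five goods. Each agent likes two goods, chosen uniformly at random, and counts the liked goods she receives. The quotas $(2,1,2)$ give expected utilities $2$, $0.9$ and $0.8$, so drawing the order by lot gives everybody about $1.23$. With a fixed order, the most that can be promised to everybody is $1$, using the quotas $(1,1,3)$. Here the loss is small. We ask how large it can become.

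We call the worst-case ratio between these two quantities the \emph{egalitarian price of fairness}. Replacing the smallest expected utility by the geometric mean gives the \emph{Nash price of fairness}. A single good that everybody wants would make both prices infinite, so we measure the fair solution up to one good, adding the top score to each agent's expected utility. With this convention, and for i.i.d.\ rankings, we prove the following.

For Plackett--Luce models, on which \cite{BGLM} concentrates, compensation works well. The egalitarian price is exactly $2-1/n$. The Nash price is at most $e^{1/e}\approx1.445$ and converges to this value.

For arbitrary distributions, compensation can fail badly. We construct instances in which the goods given to an agent as compensation are usually worthless to her, but are the goods that later agents need. They show that the egalitarian price is $\Omega(\sqrt{n/\log n})$ and the Nash price is $\Omega(\sqrt n/\log n)$. We then prove that both bounds are tight, including the logarithms.

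After reviewing earlier work (Section~\ref{sec:related}) and fixing notation (Section~\ref{sec:model}), we treat Plackett--Luce models in Section~\ref{sec:PL}. Section~\ref{sec:lower} contains the construction, and Section~\ref{sec:upper} shows that it is optimal.

\section{Related work}\label{sec:related}

\paragraph{Serial dictatorships with quotas}
P\'apai \cite{Papai} gave an axiomatic characterization of CSDs. Babaioff and Manaker Morag \cite{BM} show that, on additive valuations without ties, every deterministic, strategyproof, non-bossy and neutral mechanism is a CSD, possibly one that leaves goods unallocated. Evaluating picking sequences by their expected scores goes back to Bouveret and Lang \cite{BL}. Our closest predecessor is \cite{BGLM}. It computes egalitarian-optimal CSDs from an oracle for expected utilities, and utilitarian- and Nash-optimal ones under a further condition, called prefix independence, which Plackett--Luce models satisfy. It observes that the utilitarian and egalitarian optima can differ, but does not bound the gap.

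\paragraph{Welfare guarantees under random preferences}
Halpern, Psomas and Zhang \cite{HPZ} relate CSDs to prophet inequalities. When values are i.i.d.\ across both agents and goods, and goods are numerous, they obtain about $0.745$ of the optimal utilitarian welfare, or $1/2$ of it together with envy-freeness with high probability. Prophet inequalities for egalitarian, Nash and related objectives are studied in \cite{DFM,HMP}. Caragiannis, Gkatzelis and Homrighausen \cite{CGH} analyse ordinal mechanisms with given quotas, when all bundles of the right size are equally likely to be an agent's favourite. The guarantees of \cite{HPZ,CGH} are relative to an optimal allocation and use symmetry between goods. Ours are relative to the best CSD, and allow goods to differ in popularity and to be arbitrarily correlated within a ranking.

\paragraph{Prices of fairness}
The price of fairness was introduced in \cite{BFT,CKKK}, where it results from differences between agents. Our agents are identical ex ante, and the loss is due to the fixed order and quotas. The idea that worthless picks can spoil goods needed by others also underlies the $\Theta(\sqrt n)$ welfare ratio of random priority in one-sided matching \cite{FFZ}. That ratio compares a serial dictatorship with an optimal matching, whereas we need an instance on which one CSD is efficient and all the fair ones are not. The constant $e^{1/e}$ is familiar from the approximation of Nash welfare \cite{BKV}.

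\section{Preliminaries: the model}\label{sec:model}

An \emph{instance} consists of $n\ge2$ agents, a set $\G$ of $m$ goods, a distribution $\Psi$ over rankings of $\G$, and a nonzero scoring vector $\bs$ with $s_1\ge\dots\ge s_m\ge0$. The agents' rankings are drawn independently from $\Psi$. An agent values her $r$-th ranked good at $s_r$, and utilities are additive.

A CSD is a vector $\bk=(k_1,\dots,k_n)$ of non-negative integers with sum $m$. For $i=1,\dots,n$, agent $i$ takes her $k_i$ best available goods. Her expected utility is $EU_i(\bk)$, or simply $EU_i$. Put
\[
\Ut=\max_{\bk}\frac1n\sum_i EU_i(\bk),\qquad
\Eg=\max_{\bk}\min_i\,(EU_i(\bk)+s_1),\qquad
\Na=\max_{\bk}\Big(\prod_i(EU_i(\bk)+s_1)\Big)^{1/n}.
\]
Clearly $\Na\ge\Eg$. A utilitarian-optimal CSD, run in a uniformly random order, gives each agent expected utility $\Ut$.

\begin{definition}
The \textbf{egalitarian} and \textbf{Nash prices of fairness} of a class of distributions are the suprema of $\Ut/\Eg$ and $\Ut/\Na$ over all $n$-agent instances whose distribution belongs to the class.
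\end{definition}

It is convenient to allow any finite list of non-negative integer quotas, which we call a \emph{sequence}. Each agent in a sequence has an independent ranking, and takes all remaining goods if there are fewer than her quota. The number of remaining goods is never random. Hence a sequence of $n$ agents can be turned into a CSD without hurting anyone, by truncating excessive quotas and giving any leftover goods to the last agent. We will often use the following standard monotonicity property.

\begin{lemma}\label{lem:mono}
Fix the rankings. Lowering quotas, or deleting agents, can only enlarge the set available to each remaining agent. Removing $t$ goods before the start can only shrink this set, and by at most $t$ goods.
\end{lemma}

\begin{proof}
Let $R\subseteq R'$ and $k'\le k$. A good of $R$ that is among the $k'$ best of $R'$ is among the $k$ best of $R$. So the inclusion between available sets is preserved at every turn. Deleting an agent amounts to giving her quota $0$. The bound $t$ follows by comparing cardinalities.
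\end{proof}

\section{The price of fairness under Plackett--Luce models}\label{sec:PL}

In the Plackett--Luce model, each good $g$ has a weight $\nu_g>0$. A ranking is generated by giving each good an independent exponential clock of rate $\nu_g$ and sorting the clocks in increasing order. Equal weights give impartial culture.

\begin{theorem}\label{thm:PL}
For the class of Plackett--Luce models, the egalitarian price of fairness is $2-1/n$. The Nash price lies between $e^{1/e}(en)^{-1/n}$ and $e^{1/e}$.
\end{theorem}

In these models, the order in which the goods are picked has the same law under all CSDs \cite[Section~5]{BGLM}. Consequently, an agent who takes $\kappa$ goods after $\tau$ have gone has an expected utility $\eu(\kappa,\tau)$ that does not depend on the rest of the CSD. This is \emph{prefix independence}. We show that, in addition, one turn can be shared among several agents at no loss.

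\begin{lemma}\label{lem:split}
Under a Plackett--Luce model, let a CSD give expected utilities $v_1,\dots,v_n$, and let $n_1,\dots,n_n$ be non-negative integers with sum $n$. There is a CSD whose agents form groups of sizes $n_1,\dots,n_n$, such that each member of group $i$ has expected utility at least $v_i/n_i-s_1$.
\end{lemma}

\begin{proof}
For $\tau<t$, let $w(t,\tau)$ be the expected score of the $t$-th pick overall, when it is made by an agent who started after $\tau$ picks. We claim that $w(t,\tau)$ is non-decreasing in $\tau$.

Condition on the first $t$ goods picked, $g_1,\dots,g_t$, whose law does not depend on $\tau$. Let $\Lambda_l$ be the total weight of $\G\setminus\{g_1,\dots,g_{l-1}\}$. By memorylessness, the agent's clock for $g_t$ is distributed as $\sum_{l=\tau+1}^t\xi_l/\Lambda_l$, where the $\xi_l$ are independent standard exponentials. Her clocks $\eta_j$ for the goods $g_j$ with $j\le\tau$ are independent of this sum and unaffected by the conditioning. So her rank for $g_t$ is distributed as
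\[
t-\tau+\Big|\Big\{j\le\tau:\ \eta_j<\sum_{l=\tau+1}^t\xi_l/\Lambda_l\Big\}\Big|.
\]
Use the same variables $\xi_l,\eta_j$ for all $\tau$. When $\tau$ grows by one, $t-\tau$ drops by one and the cardinality grows by at most one. This proves the claim.

Now weight each time step by its expected score in the given CSD, which is at most $s_1$. If $n_i\ge1$, cut the turn of agent $i$ into $n_i$ possibly empty intervals, ending the $p$-th as soon as the accumulated weight reaches $pv_i/n_i$. Each interval has weight at least $v_i/n_i-s_1$. By the claim, an interval $(\tau,\tau+\kappa]$ has weight at most $\eu(\kappa,\tau)$.

Use the lengths of these $n$ disjoint intervals, in chronological order, as quotas. Each agent starts no later than her interval does, and $\eu(\kappa,\tau)$ is non-increasing in $\tau$ by Lemma~\ref{lem:mono}.
\end{proof}

For Nash welfare, the group sizes come from the next lemma, proved in Appendix~\ref{app:PL}.

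\begin{lemma}\label{lem:apportion}
If $v_1,\dots,v_n\ge0$ have mean $\bar v>0$, there are non-negative integers $n_i$ with sum $n$ such that $\prod_{i:n_i>0}(v_i/n_i)^{n_i/n}\ge e^{-1/e}\bar v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
\emph{Upper bounds.} Let $v_1,\dots,v_n$ be the expected utilities in a utilitarian-optimal CSD, and let $u=n\Ut/(2n-1)$. Then $\sum_i\lfloor v_i/u\rfloor>(2n-1)-n$, so there are integers $0\le n_i\le\lfloor v_i/u\rfloor$ with sum $n$. Lemma~\ref{lem:split} gives $\Eg\ge u$. Lemmas~\ref{lem:split} and~\ref{lem:apportion} give $\Na\ge e^{-1/e}\Ut$.

\emph{Lower bounds.} Fix $B>0$ and an integer $K>n$. Take $m=K^3$ goods, of which $K^2$ have weight $M$ and the others weight $1$. Let $s_r=1/K+B/m$ for $r\le K$, and $s_r=B/m$ otherwise. There are finitely many CSDs, so we may pass to the limit $M\to\infty$. In this limit everybody ranks the heavy goods first, in uniformly random order.

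With quotas $K,\dots,K$ and the leftover goods going to the last agent, each of an agent's $K$ best goods is available with probability at least $1-n/K$. Thus $\Ut\ge1-n/K+B/n$.

In an arbitrary CSD, consider the agent who makes pick number $K^2$. She gets at most $1+B$. Each earlier agent gets at most $1+B/K$. The later agents find no heavy good and together get at most $B$. Now let $K\to\infty$, so that $s_1\to0$.

For $B=n-1$, either there is an earlier agent, or $n-1$ later agents share at most $n-1$. Hence $\Eg\le1+o(1)$, while $\Ut\ge2-1/n-o(1)$.

For $B=(e-1)n$, the product of the utilities of $j\ge1$ later agents is at most $(B/j)^j\le e^{B/e}$. Since $1+B\le en$, we get $\Na\le(en)^{1/n}e^{1-1/e}+o(1)$, while $\Ut\ge e-o(1)$.
\end{proof}

Under prefix independence, some egalitarian-optimal CSD has non-decreasing quotas, and \cite[Appendix~B]{BGLM} conjectures the same for the Nash product $\prod_iEU_i$. The instance from our introduction is a counterexample.

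\begin{example}
Let $n=3$, $m=5$ and $\bs=(1,1,0,0,0)$, under impartial culture. A zero quota gives product zero. In the six other CSDs, each agent faces a uniformly random set of goods of known size, which gives:
\[
\begin{array}{c|cccccc}
\bk&(1,1,3)&(1,2,2)&(1,3,1)&(2,1,2)&(2,2,1)&(3,1,1)\\\hline
EU_1&1&1&1&2&2&2\\
EU_2&1&1.6&1.6&0.9&1.2&0.7\\
EU_3&1.2&0.8&0.4&0.8&0.4&0.4\\\hline
\text{product}&1.2&1.28&0.64&1.44&0.96&0.56
\end{array}
\]
The unique maximizer is $(2,1,2)$.
\end{example}

\section{A lower bound for general distributions}\label{sec:lower}

Outside the Plackett--Luce family, sharing a turn among several agents can be very costly.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all large $n$, some instance has $\Ut/\Eg\ge c\sqrt{n/\ln n}$ and some instance has $\Ut/\Na\ge c\sqrt n/\ln n$. Both instances have scores in $\{0,1\}$ and $O(n^2)$ goods.
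\end{theorem}

\paragraph{The construction}
Let $r$ and $\ell$ be integers with $2\le r\le\sqrt n$ and $\ell\ge n$, and put $u=\ell/n$. The first $\ell$ ranks have score $1$ and the others have score $0$. The goods consist of a set $C$ of $\ell$ \emph{common} goods, a \emph{pool} $P$ made of $r$ bundles of $\ell$ goods each, and $r^2\ell$ \emph{fillers}. To generate a ranking, draw two sets independently:
\begin{itemize}
\item $A$ is a uniformly random bundle with probability $1/r$, and is $C$ otherwise;
\item $H$ contains each pool good independently with probability $1/r^2$.
\end{itemize}
The ranking lists $A$, then $H\setminus A$, then the fillers, then everything else, each part in a fixed order. Thus the agent values exactly the goods of $A$.

A few agents with large quotas do little harm, because the fillers absorb most of their useless picks. Many agents with moderate quotas wipe out the pool.

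\begin{lemma}\label{lem:deplete}
Let $K\ge1$ be an integer. If an agent is preceded by $t$ agents with quota at least $K$, then any given pool good is available to her with probability at most $\exp(-(t-2r\ell/K)/r^2)$.
\end{lemma}

\begin{proof}
Fix $x\in P$ and assume $t>2r\ell/K$. Call one of the $t$ agents \emph{blocked} if, at her turn, her set $A\cup H$ contains at least $K$ available goods other than $x$. A blocked agent takes at least $K$ goods of $C\cup P$. Since $|C\cup P|\le2r\ell$, at least $t'=\lceil t-2r\ell/K\rceil$ agents are not blocked.

Whether an agent is blocked is determined before we toss the coin that decides whether $x$ is in her set $H$. If she is not blocked and $x\in H$, then $x$ is gone after her turn. So $x$ survives only if the coins of the first $t'$ unblocked agents all fail, which has probability $(1-1/r^2)^{t'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
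Give quota $\ell$ to each of the first $\lceil r^2/4\rceil$ agents. None of them gets past the fillers, so each takes a given pool good with probability at most $2/r^2$. Each therefore finds that good available with probability at least $1/2$, and has expected utility at least $r\ell\cdot r^{-2}/2$. Summing over these agents gives
\begin{equation}\label{eq:ut}
\Ut\ge ru/8.
\end{equation}

We next show that every CSD satisfies
\begin{equation}\label{eq:tail}
|\{i:EU_i\ge2yu\}|\le 3n/y+r^2\ln n+1\qquad\text{for all }y\ge1.
\end{equation}
At most $n/y$ agents derive expected utility $yu$ or more from $C$, because $|C|=nu$. Suppose that $t\ge1$ agents derive at least $yu$ from $P$. An agent values pool goods only with probability $1/r$, so each of them has quota at least $K=\lceil yru\rceil$. The last of them values $\ell$ goods and obtains at least $\ell/n$ from $P$, so some pool good is available to her with probability at least $1/n$. Lemma~\ref{lem:deplete} gives
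\[
t-1\le2r\ell/K+r^2\ln n\le2n/y+r^2\ln n,
\]
and \eqref{eq:tail} follows.

For egalitarian welfare, take $r=\lfloor\sqrt{n/(4\ln n)}\rfloor$ and $y=6$. The right-hand side of \eqref{eq:tail} is then less than $n$. As $s_1=1\le u$, we have $\Eg\le13u$.

For Nash welfare, take $r=\lfloor\sqrt n/\ln n\rfloor$. Since $EU_i\le nu$,
\[
\sum_i\ln\max\Big(1,\frac{EU_i}{2u}\Big)=\int_1^n|\{i:EU_i\ge2yu\}|\,\frac{dy}{y}\le3n+(r^2\ln n+1)\ln n\le5n.
\]
Moreover $EU_i+s_1\le3u\max(1,EU_i/(2u))$, so $\Na\le3e^5u$.

In both cases \eqref{eq:ut} gives a ratio of $\Omega(r)$. Choosing $\ell=n$ gives $m=O(n^2)$.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c'$ such that every instance, with any distribution $\Psi$, any scoring vector and any number of goods, satisfies
\[
\Ut\le c'\sqrt{\frac n{\ln n}}\;\Eg
\qquad\text{and}\qquad
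\Ut\le c'\,\frac{\sqrt n}{\ln n}\;\Na.
\]
\end{theorem}

We split the scoring vector into scales and examine how a utilitarian-optimal CSD collects value from each. Value that agents collect in small amounts per scale is negligible (Lemma~\ref{lem:diffuse}). Value that $N$ agents could collect can be redistributed at a loss of $O(\sqrt N)$ (Lemma~\ref{lem:robust}). If a scale yields much more than $N$ agents could collect, then it can support about $N\ln n$ well-off agents (Lemma~\ref{lem:long}). This last step is the source of the logarithms.

\paragraph{Normalization}
Rescale $\bs$ so that $\Eg=1/2$. Then $s_1\le1/2$, and
\begin{equation}\label{eq:star}
\text{no sequence of $n$ agents has $EU_i+s_1\ge1$ for all $i$.}\tag{$*$}
\end{equation}
The $t$-th pick overall always has rank at most $t$. If $\sum_rs_r\ge n$, we could end the turn of agent $i$ at the first $t$ with $s_1+\dots+s_t\ge i$, contradicting \eqref{eq:star}. So $\sum_rs_r<n$, and hence $\Ut<n$. This proves the theorem for bounded $n$. From now on, $n$ exceeds a sufficiently large absolute constant.

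\paragraph{Scales}
Put $s_{m+1}=0$. For each \emph{scale} $j\ge0$, let
\[
b_j=2^j,\qquad f_j(r)=\sum_{\substack{b_j/2<l\le b_j\\ r\le l\le m}}(s_l-s_{l+1}),\qquad D_j=f_j(1).
\]
Each $f_j$ is non-negative, non-increasing and zero beyond rank $b_j$. We have $s_r=\sum_jf_j(r)$ and
\begin{equation}\label{eq:mass}
\sum_jb_jD_j\le2\sum_l l\,(s_l-s_{l+1})=2\sum_rs_r\le2n.
\end{equation}

Let $f$ be a sum of some of the $f_j$. The \emph{$f$-value} of a bundle is its utility computed with $f$ in place of $\bs$, and is at most its true utility. Let $\val_f(k,R)$ be the expected $f$-value of the $k$ best goods of a fixed set $R$. Let $\mu_f(x)$ be the expected $f$-value of the good $x$, and let $\mu_f(R)=\sum_{x\in R}\mu_f(x)$. An agent's ranking is independent of the set $R$ available to her, so with quota $k$ her expected $f$-value is $\E\,\val_f(k,R)$. The following properties are immediate.
\begin{itemize}
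\item[(P1)] $\val_f(k,R)$ is non-decreasing in $k$ and $R$. Lowering $k$ by one, or removing one good from $R$, decreases it by at most $f(1)$.
\item[(P2)] $\val_f(q,R)\ge(q/k)\val_f(k,R)$ for $q\le k$.
\item[(P3)] If $f$ is zero beyond rank $b$, then $\val_f(k,R)=\mu_f(R)$ for all $k\ge b$.
\end{itemize}

Fix a utilitarian-optimal CSD $\bk^*$, and let $v_{ij}$ be the expected $f_j$-value of agent $i$ under it. Put
\[
\theta=n^{0.45},\qquad I_j=\{i:v_{ij}\ge\theta\},\qquad V_j=\sum_{i\in I_j}v_{ij},\qquad V=\sum_jV_j.
\]
The first lemma is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:diffuse}
$n\Ut\le V+O(n^{1.45}\ln^2n)$.
\end{lemma}

Call $j$ \emph{active} if $I_j\ne\emptyset$. For an active scale $j$ and an integer $N\ge1$, write $\mu_j=\mu_{f_j}$ and $N_j=\min(N,|I_j|)$, and define
\[
F_j(N)=\sum_{x\in\G}\min\big(D_j,\ N_j\,\mu_j(x)\big).
\]
Any $N_j$ agents together collect expected $f_j$-value at most $F_j(N)$, because each good contributes at most its term in this sum. In particular $F_j(N)\ge N_j\theta$, and $V_j\le F_j(N)$ if $|I_j|\le N$. Also, $F_j(2N)\le2F_j(N)$.

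\begin{lemma}\label{lem:robust}
Let $J$ be a set of active scales with $\Phi:=\sum_{j\in J}F_j(N)\ge16n$, and put $\lambda=\min\big(1,\Phi^2/(128n^2N)\big)$. There are a scale $j\in J$ and a sequence of $n$ agents, of total quota at most $F_j(N)/(2D_j)$, such that $EU_i+s_1\ge\lambda$ for all $i$.
\end{lemma}

\begin{proof}
Write $F_j=F_j(N)$ and $\rho=\Phi/(16n)\ge1$. Keep the scales $j\in J$ with $F_j\ge4\rho b_jD_j$. By \eqref{eq:mass}, their values $F_j$ sum to at least $\Phi/2$.

For a kept scale $j$, put $q_j=2\lambda b_jN_j/F_j$. Then $q_j\le2b_j/\theta\le b_j$. Form a group of $\lfloor\rho b_j/q_j\rfloor$ agents with quota $\lfloor q_j\rfloor$, and order the groups by increasing $j$. The number of agents is at least
\[
\sum_{j\text{ kept}}\frac{\rho b_j}{2q_j}\ge\frac{\rho\Phi}{8\lambda N}\ge n.
\]
The groups up to and including $j$ have total quota at most $2\rho b_j\le F_j/(2D_j)$.

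For every set $T$ we have $F_j\le D_j|T|+N_j\mu_j(\G\setminus T)$. Hence the set $R$ available to a member of group $j$ always satisfies $\mu_j(R)\ge F_j/(2N_j)$. By (P2) and (P3), quota $\lceil q_j\rceil$ would give her at least $(q_j/b_j)F_j/(2N_j)=\lambda$. By (P1), rounding down costs at most $s_1$. We retain the first $n$ agents and take for $j$ the largest kept scale.
\end{proof}

Together with \eqref{eq:star}, Lemma~\ref{lem:robust} shows that
\begin{equation}\label{eq:F}
\sum_{j\text{ active}}F_j(N)\le12\,n\sqrt N\qquad\text{for all }N\ge2.
\end{equation}

So far we have assumed that earlier agents remove the most damaging goods possible. The next lemma uses the fact that they, too, are drawn from $\Psi$. Its proof exchanges a fresh ranking with sampled ones, in the spirit of the sampling lemma of G\"artner and Welzl \cite{GW}.

\begin{lemma}\label{lem:long}
Let $N\ge n/\ln^2n$, let $j$ be active with $V_j>4F_j(N)$, and let $n'\le\min(n,N\ln n/100)$. There is a quota $q$ with the following property. If any set $T_0$ of at most $F_j(N)/(2D_j)$ goods is removed, and $n'$ agents then pick $q$ goods each, each of them has expected utility at least $n^{0.02}$.
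\end{lemma}

\begin{proof}
We drop the index $j$, write $F=F_j(N)$, and measure all values with $f=f_j$. The hypothesis implies $N<|I|\le n$, so
\begin{equation}\label{eq:Fbig}
F/n\ge N\theta/n\ge n^{0.45}/\ln^2n.
\end{equation}
It therefore suffices to give each agent at least $n^{-0.42}F/(4n)$.

We have $\theta\le bD\le2n$ and $D\le1/2$, so $b\ge n^{0.45}$. Put $k=\lceil bn^{-0.15}\rceil$, and note that $Dk\le4n^{0.85}$.

\medskip\noindent\emph{Case 1: the agents $i\in I$ with $k_i^*\le k$ together collect at least $F$.}
For any fixed set $T$, separating the goods of $T$ from the others gives
\[
F\le D|T|+n\val_f(k,\G\setminus T).
\]
Take $q=\lceil kn^{-0.42}\rceil\le k$. By \eqref{eq:Fbig}, $Dnq\le n+4n^{1.43}\le F/4$. So the set $T$ of goods unavailable to any of the $n'$ agents satisfies $D|T|\le3F/4$. By (P2), she gets at least $n^{-0.42}F/(4n)$.

\medskip\noindent\emph{Case 2: the agents $i\in I$ with $k_i^*>k$ together collect more than $3F$.}
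There are more than $N$ such agents. Let $\pi_1,\pi_2,\dots$ be their rankings, in picking order. Consider an \emph{auxiliary run} in which only they pick, each with quota $k$, and let $R_t$ be the set left after $t$ turns. By Lemma~\ref{lem:mono}, the set available under $\bk^*$ to the $(t+1)$-th of them is contained in $R_t$.

Under $\bk^*$, the first $N$ of these agents collect at most $F$, so the later ones collect more than $2F$. In particular $R_N$, whose size is not random, is nonempty.

For a ranking $\pi$, define its \emph{window}
\[
W(\pi)=\{x\in\G:\ \pi\text{ ranks fewer than $k$ goods of $R_N$ above }x\}.
\]
This is an initial segment of $\pi$. Let $h(x)$ be the probability, given $R_N$, that $x$ lies in the window of a fresh ranking. Put
\[
S=\{x:h(x)\le1/N\},\qquad\hat\mu(x)=\min(\mu(x),D/n).
\]

\emph{Step 1: the set $S$ is valuable.}
For $t\ge N$ we have $R_t\subseteq R_N$, so every good of $R_t\cap W(\pi_{t+1})$ is taken at turn $t+1$ of the auxiliary run. Thus $\Pr[x\in R_t\mid R_N]\le(1-h(x))^{t-N}$. Given $R_N$, the expected value that the later agents derive from $x$ under $\bk^*$ is therefore at most
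\[
\min\big(D,\ \mu(x)\min(n,1/h(x))\big).
\]
This is at most $\min(D,N\mu(x))$ for $x\notin S$, and at most $n\hat\mu(x)$ for $x\in S$. Summing over $x$ gives $2F\le F+n\,\E\hat\mu(S)$. Since $\hat\mu(T_0)\le D|T_0|/n\le F/(2n)$, we obtain
\begin{equation}\label{eq:S}
\E\,\hat\mu(S\setminus T_0)\ge F/(2n).
\end{equation}

\emph{Step 2: agents with small quotas rarely leave their windows.}
Take $q=\lceil bn^{-0.4}\rceil\le b$. Then $q/k\le2n^{-0.25}\le1/2$ and $Dq\le4n^{0.6}$. Let the $n'$ new agents pick from $\G\setminus T_0$, with rankings independent of the auxiliary run. Say that a new agent \emph{overflows} if she takes a good outside her window.

Consider a new agent with ranking $\pi$, and condition on the set $T$ of goods unavailable to her. This set has at most $|T_0|+nq$ elements, and is independent of $\pi$ and the auxiliary run. For $0\le t<N$, let $A_t(\pi)$ consist of the $k$ best goods of $R_t$ according to $\pi$. It has exactly $k$ elements because $R_N\neq\emptyset$, and it lies in $W(\pi)$ because $R_N\subseteq R_t$.

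If the agent overflows, then $|W(\pi)\setminus T|<q$, and so $|A_t(\pi)\cap T|\ge k/2$ for every $t<N$. On the other hand, $A_t(\pi)$ has the same law as $A_t(\pi_{t+1})$, and the sets $A_t(\pi_{t+1})$ are disjoint. Hence $\sum_{t<N}\E|A_t(\pi)\cap T|\le|T|$. By Markov's inequality, she overflows with probability at most $2(|T_0|+nq)/(Nk)$.

The expected $\hat\mu$-mass of all goods taken by overflowing agents is thus at most
\begin{equation}\label{eq:over}
nq\cdot\frac Dn\cdot\frac{2(|T_0|+nq)}{Nk}
\le\frac qk\cdot\frac{F+2Dnq}{N}
\le2\ln^2n\,\Big(n^{-0.25}\frac Fn+8n^{0.35}\Big)
\le n^{-0.02}\frac F{4n},
\end{equation}
where the last inequality uses \eqref{eq:Fbig}.

\emph{Step 3: enough of $S$ survives.}
Given $R_N$, a good of $S$ avoids all $n'$ new windows with probability at least $(1-1/N)^{n'}\ge e^{-2n'/N}\ge n^{-0.02}$. If such a good is not in $T_0$, it either remains until the end or is taken by an overflowing agent. By \eqref{eq:S} and \eqref{eq:over}, the goods remaining at the end have expected $\hat\mu$-mass at least $n^{-0.02}F/(4n)$.

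The set $R$ available to any new agent contains these goods. By (P2) and (P3), her expected value is at least $(q/b)\,\E\mu(R)\ge n^{-0.42}F/(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Egalitarian welfare.} Take $N=\lceil100n/\ln n\rceil$. If an active scale had $V_j>4F_j(N)$, then Lemma~\ref{lem:long} with $n'=n$ and $T_0=\emptyset$ would contradict \eqref{eq:star}. So $V\le48n\sqrt N$ by \eqref{eq:F}. Lemma~\ref{lem:diffuse} gives $\Ut=O(\sqrt{n/\ln n})$, as required since $\Eg=1/2$.

\emph{Nash welfare.} Put $N_0=\lceil n/\ln^2n\rceil$ and $z=V/(n\sqrt{N_0})$. By Lemma~\ref{lem:diffuse}, $\Ut\le(z+1)\sqrt{N_0}$, so it suffices to prove $\Na=\Omega(z+1)$. As $\Na\ge1/2$, we may assume $z>96$.

By \eqref{eq:F}, the scales with $V_j\le4F_j(N_0)$ contribute at most $48n\sqrt{N_0}\le V/2$ to $V$. To each other active scale $j$, assign the largest integer $a\ge0$ such that $V_j>4F_j(2^aN_0)$. This integer exists and satisfies $2^aN_0<n$. By its maximality, $V_j\le8F_j(2^aN_0)$.

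For some $a$, the set $J$ of scales assigned $a$ contributes at least $2^{-a-2}V$. With $N=2^aN_0$, we then have
\[
\Phi:=\sum_{j\in J}F_j(N)\ge2^{-a-5}V\ge16n,
\]
where the last inequality uses $2^a\le\ln^2n$. Apply Lemma~\ref{lem:robust} to obtain a sequence and a scale $j\in J$. By \eqref{eq:star} we have $\lambda<1$, so
\[
\lambda=\frac{\Phi^2}{128n^2N}\ge2^{-3a-17}z^2.
\]

Apply Lemma~\ref{lem:long} to this scale $j$, with $n'=\min(n,\lfloor N\ln n/100\rfloor)$. By \eqref{eq:star} we have $n'<n$, so $n'\ge N\ln n/200$. Run the first $n-n'$ agents of the sequence from Lemma~\ref{lem:robust}, followed by the $n'$ agents from Lemma~\ref{lem:long}. The former take at most $F_j(N)/(2D_j)$ goods, independently of the rankings of the latter, so both guarantees hold. Therefore
\[
\Na\ge\lambda^{1-n'/n}\,n^{0.02\,n'/n}\ge2^{-3a-17}\exp(10^{-4}\,2^a)\,z^2.
\]
The coefficient of $z^2$ is bounded below by a positive constant over all $a\ge0$. Hence $\Na=\Omega(z+1)$.
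\end{proof}

\section{Discussion}

Three remarks concern the scope of these results.

First, the allowance of one good cannot be dropped from the upper bounds. If all agents have the same ranking and $\bs=(1,0,\dots,0)$, every CSD leaves somebody with utility zero. The upper bounds are therefore most informative when single goods are small compared with an agent's share. The lower bounds remain valid without the allowance, and they are not caused by large goods, since $\ell$ can be arbitrarily large in Section~\ref{sec:lower}.

Second, Theorem~\ref{thm:lower} reaches beyond CSDs. Expected utilities are continuous in $\bs$, so a small perturbation removes all ties between bundles and preserves the bounds up to constants. By the characterization of \cite{BM}, the bounds then apply to every deterministic, strategyproof, non-bossy and neutral mechanism for additive valuations.

Third, the hard distribution is artificial. For Mallows models, which can violate prefix independence \cite{BGLM}, Theorem~\ref{thm:upper} applies, but we have not determined the prices.

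\section{Conclusion}

For i.i.d.\ rankings, with welfare measured ex ante and up to one good, we have shown the following.
\begin{enumerate}
\item Under Plackett--Luce models, quotas can replace a lottery over the order at a loss of a factor less than $2$.
\item Under general distributions the loss grows polynomially with the number of agents, however the quotas are chosen.
\item In the general worst case, replacing egalitarian by Nash welfare saves a factor of order exactly $\sqrt{\log n}$.
\end{enumerate}
The prices of fairness are collected below.
\begin{center}
\begin{tabular}{l|cc}
Distributions & Egalitarian & Nash\\\hline
Plackett--Luce & $2-1/n$ & $e^{1/e}-o(1)$\\
All & $\Theta(\sqrt{n/\log n})$ & $\Theta(\sqrt n/\log n)$
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{BM} M.~Babaioff and N.~Manaker Morag. On truthful mechanisms without Pareto-efficiency: characterizations and fairness. arXiv:2411.11131.

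\bibitem{BKV} S.~Barman, S.~K. Krishnamurthy and R.~Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.

\bibitem{BFT} D.~Bertsimas, V.~F. Farias and N.~Trichakis. The price of fairness. \emph{Operations Research} 59, 2011.

\bibitem{BGLM} S.~Bouveret, H.~Gilbert, J.~Lang and G.~M\'erou\'e. Constrained serial dictatorships can be fair. arXiv:2301.06086.

\bibitem{BL} S.~Bouveret and J.~Lang. A general elicitation-free protocol for allocating indivisible goods. In \emph{IJCAI}, 2011.

\bibitem{CGH} I.~Caragiannis, V.~Gkatzelis and S.~Homrighausen. The distortion of prior-independent $b$-matching mechanisms. arXiv:2602.11404.

\bibitem{CKKK} I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos and M.~Kyropoulou. The efficiency of fair division. \emph{Theory of Computing Systems} 50, 2012.

\bibitem{DFM} P.~D\"utting, M.~Feldman and M.~Molina. Fair prophets. arXiv:2609.21826.

\bibitem{FFZ} A.~Filos-Ratsikas, S.~K.~S. Frederiksen and J.~Zhang. Social welfare in one-sided matchings: random priority and beyond. In \emph{SAGT}, 2014.

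\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry} 25, 2001.

\bibitem{HMP} D.~Halpern, A.~Manohara and A.~Psomas. Prophet inequalities beyond utilitarian social welfare. arXiv:2609.25424.

\bibitem{HPZ} D.~Halpern, A.~Psomas and S.~Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359.

\bibitem{Papai} S.~P\'apai. Strategyproof multiple assignment using quotas. \emph{Review of Economic Design} 5, 2000.

\end{thebibliography}

\appendix

\section{Proof omitted from Section~\ref{sec:PL}}\label{app:PL}

\begin{proof}[Proof of Lemma~\ref{lem:apportion}]
Let $\psi(v)$ be the maximum of $j\ln(v/j)$ over integers $j\ge0$, where the term for $j=0$ is $0$. We first show that
\[
\psi(v)\ge(v-1)/e\qquad\text{for all }v\ge0.
\]
On $[0,1]$ use $j=0$. On $[1,e]$ use $j=1$, and on $[ej,e(j+1)]$ with $j\ge1$ use $j$. By concavity in $v$, it suffices to check the endpoints. The only nontrivial check is at $v=e(j+1)$, where
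\[
j+j\ln(1+1/j)\ge j+\ln2>j+1-1/e.
\]

For each $i$ with $v_i>0$, the sequence $j\mapsto j\ln(v_i/j)$ has strictly decreasing increments that tend to $-\infty$. Select the $n$ largest increments over all these sequences, and let $n_i$ be the number selected from sequence $i$, with $n_i=0$ if $v_i=0$. Write $\ln\gamma$ for the smallest selected increment. Then $n_i$ maximizes $j\ln(v_i/j)-j\ln\gamma$, so
\[
\frac1n\sum_{i:n_i>0}n_i\ln\frac{v_i}{n_i}
=\ln\gamma+\frac1n\sum_i\psi(v_i/\gamma)
\ge\ln\gamma+\frac{\bar v}{e\gamma}-\frac1e
\ge\ln\bar v-\frac1e.
\]
The last step is the inequality $x/e\ge\ln x$ at $x=\bar v/\gamma$.
\end{proof}

\section{Proof omitted from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:diffuse}]
Give agent $i$ \emph{weight} $v_{ij}$ at scale $j$ if $v_{ij}<\theta$, and weight $0$ otherwise. We must bound the total weight, which equals $n\Ut-V$ and is at most $n^2$.

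Let $L=\lceil\log_2(2n^2)\rceil$, and divide the scales into blocks of $L$ consecutive scales. Retain either the even blocks or the odd blocks, whichever carry at least half of the weight. Scan the retained blocks in increasing order and merge them into groups, closing a group as soon as its total weight reaches $1$. There are at most $n^2+1$ groups, and each agent has weight at most $L\theta+1$ in each.

Place the groups, in order, at the leaves of a complete binary tree with $O(\ln n)$ levels, adding empty leaves if needed. Identify a node $Z$ with the set of retained scales below it. Call a pair $(i,Z)$ \emph{rich} if agent $i$ has weight at least $2$ in $Z$.

We claim that each level contains fewer than $n$ rich pairs. Otherwise, choose $n$ rich pairs on one level. For each chosen pair $(i,Z)$, create an agent with quota $\min(k_i^*,\max_{j\in Z}b_j)$. Order these agents by node, from small scales to large, and within a node by $i$.

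Fix a node $Z$ that occurs, and let $f=\sum_{j\in Z}f_j$. If the agents of $Z$ picked alone, then by Lemma~\ref{lem:mono}, (P1) and (P3), the agent created for $(i,Z)$ would obtain expected $f$-value at least $\sum_{j\in Z}v_{ij}\ge2$.

Let $j_0$ be the smallest scale in $Z$. A discarded block separates $Z$ from all earlier nodes, so the agents of those nodes take at most $n2^{j_0-L}\le b_{j_0}/(2n)$ goods. By Lemma~\ref{lem:mono}, (P1) and \eqref{eq:mass}, this costs each agent of $Z$ at most
\[
\frac{b_{j_0}}{2n}\sum_{j\in Z}D_j\le\frac1{2n}\sum_jb_jD_j\le1.
\]
All $n$ agents thus have expected utility at least $1$. This contradicts \eqref{eq:star} and proves the claim. In total there are $O(n\ln n)$ rich pairs.

Finally, fix an agent. If the root is not rich for her, her retained weight is less than $2$. Otherwise, every leaf either is rich for her or lies in the subtree of a non-rich child of a rich node. Her retained weight is then at most $\max(L\theta+1,4)$ times her number of rich pairs. Summing over the agents, the retained weight is at most $2n+O(L\theta\,n\ln n)=O(n^{1.45}\ln^2n)$. The total weight is at most twice this.
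\end{proof}

\end{document}
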